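# When is the conditional average effect the only testable effect modification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a model check for the conditional average treatment effect leaves anything to be tested. Such a check examines whether covariates $Z$ affect the mean of the individual effect $Y(1)-Y(0)$ given covariates $X$, while one would often like to know whether they affect its distribution. We prove that the two null hypotheses describe exactly the same observable laws when the slopes of the normal Q–Q plots of the outcomes lie within a factor of three of one another. The outcomes may be skewed or multimodal, and their shapes may change with treatment and covariates. The factor three cannot be increased, even when all outcome variances are equal. It becomes $1+\sqrt{2-2r}$ if the potential outcomes must have correlation at least $r$. For $K$ treatments and outcomes of arbitrary dimension, the best factor is $2$ when $K=3$ and $\{(\sqrt K+1)/(\sqrt K-1)\}^{1/2}$ when $K\ge4$. The proofs use a coupling that reduces the problem to normal outcomes.

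## 1. Introduction

In this paper, we study what data can reveal about effect modification. Write $D\in\{0,1\}$ for the treatment, $Y(0)$ and $Y(1)$ for integrable potential outcomes, and $W=(X,Z)$ for the covariates. Only $(W,D,Y(D))$ is observed. The individual effect is $\Delta=Y(1)-Y(0)$, and $\tau(W)=E(\Delta\mid W)$ is the conditional average treatment effect (CATE). Two standard conditions are maintained:

- Assumption 1 (Unconfoundedness): $D$ is independent of $(Y(0),Y(1))$ given $W$.
- Assumption 2 (Common support): $\pi(W)=P(D=1\mid W)$ is bounded away from $0$ and $1$.

To decide whether $Z$ can be discarded, Zhou, Guo and Zhu (2020) proposed a projection-based test of
$$H_0:\quad E(\Delta\mid W)=E(\Delta\mid X)\quad\text{a.s.}$$
Under $H_0$, the covariates $Z$ may still affect, for instance, the proportion of patients harmed by the treatment. The hypothesis that $Z$ does not modify the effect at all is
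$$H_0^*:\quad \Delta\perp Z\mid X.$$
Clearly $H_0^*$ implies $H_0$. Although $\Delta$ is never observed, the whole conditional law $F_d(\cdot\mid W)$ of each $Y(d)$ is identified, and $H_0$ uses only the means of these laws. Our question is: *when does $H_0^*$ have a testable implication other than $H_0$?*

Two special cases explain the question.

- Example 1 (No effect modification). If $X=\emptyset$, then $H_0^*$ says that all subgroups have the same distribution of gains and losses. The effect need not be constant, and quantile treatment effects may differ between subgroups.
- Example 2 (Normal outcomes). Let $F_d(\cdot\mid W)$ be normal with standard deviation $s_d(W)$. The standard deviation of $\Delta$ given $W$ lies between $|s_1-s_0|$ and $s_0+s_1$, and a bivariate normal law attains each such value. So the data can arise under $H_0^*$ exactly when $H_0$ holds and these intervals contain a point depending only on $X$. The extra condition is automatic when all standard deviations lie within a factor of three.

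Without normality, matching variances is not enough, because the entire law of $\Delta$ must be the same across the values of $Z$. We show that the factor three nevertheless remains the exact threshold in a nonparametric model, once standard deviations are replaced by slopes of Q–Q plots.

To our knowledge this question has not been studied, although several lines of work are related. Crump et al. (2008), Lapenta et al. (2026) and Lu and Song (2026) test hypotheses on conditional means. Ding et al. (2016) and Hsu et al. (2018) test whether $\Delta$ is constant or determined by covariates, in which case the two outcome laws must be translates. Heckman et al. (1997) and Fan and Park (2010) bound features of the law of $\Delta$. Bounds on separate features do not decide whether a single law is attainable in every subgroup.

Prescribing the laws of $Y(0)$, $Y(1)$ and $\Delta$ is a problem of joint mixability, that is, of coupling given laws to have a constant sum. The classical sufficient conditions require monotone densities, symmetry or identical marginals; see Wang (2015) and Wang and Wang (2016). Mao et al. (2019) treat sums of uniform variables. The closest result is Lemma 2.4 of Song (2026), which writes a centered 1-Lipschitz image of a standard normal vector as the average of two standard normal vectors; see also Eldan (2016) and Hua et al. (2026). We adapt Song's argument so that all the laws may be non-normal and several linear constraints may be imposed at once. We then solve the resulting normal problems sharply, for every number of treatments and uniformly in the dimension.

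Section 2 constructs the coupling. Section 3 states the thresholds and their consequences for tests. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2. The coupling construction

Under Assumptions 1 and 2, specifying the observed law is the same as specifying the law of $W$, the propensity score $\pi$, and $F_0,F_1$. Any coupling of $F_0(\cdot\mid W)$ and $F_1(\cdot\mid W)$ generates the observed law, once $D$ is drawn independently of the outcomes given $W$. We call the observed law *compatible* with a hypothesis if some such coupling satisfies it.

For $0<a\le b<\infty$, let $\mathcal S_m(a,b)$ be the set of symmetric $m\times m$ matrices with eigenvalues in $[a,b]$. Throughout, $N$ is a standard normal vector. Define
$$\mathcal C_m(a,b)=\{\text{law of }h(N):\ h:\mathbb R^m\to\mathbb R^m\text{ is Lipschitz and }\nabla h\in\mathcal S_m(a,b)\text{ a.e.}\}.$$
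For conditional laws, $h$ is taken to be jointly measurable in its argument and the conditioning variable.

When $m=1$ we drop the subscript. Then $h=F^{-1}\circ\Phi$ is the population normal Q–Q plot, and $F\in\mathcal C(a,b)$ means that its slope stays in $[a,b]$. No symmetry or unimodality is involved. By Caffarelli (2000), $\mathcal C_m(a,b)$ contains every density $f$ on $\mathbb R^m$ with $b^{-2}I\preceq-\nabla^2\log f\preceq a^{-2}I$.

The first lemma says that a linear constraint can be met by all members of these classes as soon as it can be met by their normal members.

**Lemma 1.** *Let $U$ be a random vector and $L$ a linear subspace of $\mathbb R^{m_1}\times\cdots\times\mathbb R^{m_J}$. For each $j$, let $F_j(\cdot\mid u)\in\mathcal C_{m_j}(a_j(u),b_j(u))$ have mean zero. Suppose that, for every $u$ and every $A=(A_1,\dots,A_J)$ with $A_j\in\mathcal S_{m_j}(a_j(u),b_j(u))$, there is a normal law $\gamma_{u,A}$ on $L$, measurable in $(u,A)$, whose $j$th marginal is $N(0,A_j^2)$. Then the laws $F_j(\cdot\mid U)$ have a coupling $(\xi_1,\dots,\xi_J)$, given $U$, that lies in $L$ almost surely.*

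The coupling is a limit of the following scheme. Fix $u$, let $h_j$ be the map representing $F_j(\cdot\mid u)$, and put
$$\sigma_j(t,x)=E\,\nabla h_j(x+\sqrt{1-t}\,N),\qquad 0\le t<1.$$
Choose an integer $M$, start from $B^j_0=0$, and repeat these steps for $l=0,\dots,M-1$:

1. Compute $A_{j,l}=\sigma_j(l/M,B^j_l)$ for each $j$.
2. Draw $(\zeta_{1,l},\dots,\zeta_{J,l})$ from $\gamma_{u,A}$ with $A=(A_{1,l},\dots,A_{J,l})$.
3. Set $B^j_{l+1}=B^j_l+M^{-1/2}A_{j,l}^{-1}\zeta_{j,l}$.

Each $h_j(B^j_M)$ has exactly the required law, and the constraint holds up to an error of order $M^{-1/2}$. For three scalar laws this gives the following criterion.

**Lemma 2.** *Let $F_j(\cdot\mid u)\in\mathcal C(a_j(u),b_j(u))$ for $j=0,1,2$. Suppose that the mean of $F_2$ is the mean of $F_1$ minus that of $F_0$, and that*
$$b_0\le a_1+a_2,\qquad b_1\le a_0+a_2,\qquad b_2\le a_0+a_1.\tag{1}$$
*Then $F_0$ and $F_1$ can be coupled, given $U$, so that $Y(1)-Y(0)$ has conditional law $F_2$.*

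**Remark 1.** The martingale behind each walk is that of Bass (1983), and Song (2026) splits its small increments into normal pieces. Here every law has its own walk, and the correlations between the walks are reset at each step from the positions of all of them. Conditions of the triangle type (1) also govern the Gaussian inequalities that Borell (2008) proves by heat flow.

## 3. Testable implications

Our main condition compares the dispersion of the outcomes across treatments and across values of $Z$:

- Assumption 3 (Dispersion): there are measurable functions $0<a(X)\le b(X)<\infty$ such that $F_d(\cdot\mid W)\in\mathcal C_m(a(X),b(X))$ for every treatment $d$.

The means, the propensity score and the law of $W$ are not further restricted. We write $a,b$ for $a(X),b(X)$, and take $m=1$ until Section 3.3.

### 3.1. Equivalence of the null hypotheses

Strong negative dependence between the potential outcomes may be implausible, so we allow the additional restriction
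$$\operatorname{Corr}\{Y(0),Y(1)\mid W\}\ge r,\tag{2}$$
where $-1\le r<1$. The choice $r=-1$ imposes nothing.

**Theorem 1.** *Suppose Assumptions 1–3 hold with $b\le(1+\sqrt{2-2r})\,a$. Then the observed law is generated by potential outcomes that satisfy (2) and*
$$Y(1)-Y(0)=\tau(W)+c(X)\,\varepsilon,\qquad \varepsilon\sim N(0,1),\quad\varepsilon\perp W,\tag{3}$$
*with $c(X)=\sqrt{2-2r}\,a$. In particular, when $b\le3a$, the observed law is compatible with $H_0^*$ if and only if $H_0$ holds.*

**Remark 2.** Representation (3) does not require $H_0$. In this model, for fixed $X$, the laws of $\Delta$ given $W$ are translates of each other. Ranking individuals with the same $X$ by their CATE therefore also ranks them by their probability of benefit. Under the conditions of Theorem 1, no data can contradict this ranking.

Assumption 3 forces normal-like tails. It can be weakened by allowing a latent baseline of any shape:

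- Assumption 4 (Latent baseline): for some random vector $V$, arbitrarily dependent on $W$, we have $F_d(\cdot\mid W)=E\{F_d(\cdot\mid W,V)\mid W\}$ with $F_d(\cdot\mid W,V)\in\mathcal C(a,b)$ and $b\le3a$. The difference $\tau(W,V)$ between the means of these two laws satisfies $|\tau(W,V)-\tau(W)|\le(3a-b)/6$.

For example, let $Y(d)=V+e_d$, where $e_d\perp V\mid W$ and $e_d$ has conditional law in $\mathcal C(a,3a)$. Assumption 4 then holds for every integrable $V$, however heavy its tails. When $b<3a$, the mean effect may also vary with $V$.

**Theorem 2.** *Under Assumptions 1, 2 and 4, the observed law is generated by potential outcomes satisfying (3) with $c(X)=a+b/3$. Hence it is compatible with $H_0^*$ if and only if $H_0$ holds.*

### 3.2. Power study

When $b\le3a$, the hypotheses $H_0$ and $H_0^*$ define the same set of observed laws within the model. At every sample size, a test then has level $\alpha$ for one exactly when it has level $\alpha$ for the other. Thus no valid test of $H_0^*$, whether based on variances, quantiles or whole distributions, has power above $\alpha$ where $H_0$ holds. Also, a test that is consistent against all violations of $H_0$ is consistent against all detectable violations of $H_0^*$.

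The next theorem describes what happens beyond the threshold.

**Theorem 3.** *Let $0<a<b$ be constants.*

1. *If $b>(1+\sqrt{2-2r})\,a$, there is a randomized trial with $X=\emptyset$, binary $Z$ and normal outcomes that satisfies Assumptions 1–3 and $H_0$, but is not compatible with $H_0^*$ and (2) together.*
2. *If $b>3a$, there is a randomized trial satisfying Assumptions 1–3 that is not compatible with $H_0^*$, although all its conditional outcome laws are symmetric about zero and have the same variance.*
3. *If $b>3a$, every observed law satisfying Assumptions 1–3 is generated by potential outcomes with*
$$E\Big[\Big\{\Delta-\tau(W)-\frac{a+b}{2}\,\varepsilon\Big\}^2\,\Big|\,W\Big]\le\Big(\frac{b-3a}{2}\Big)^2,$$
*where $\varepsilon\sim N(0,1)$ is independent of $W$. No smaller bound holds for all such observed laws, even if $\varepsilon$ may have any distribution.*

Part 2 shows that the slopes in Assumption 3 cannot be replaced by standard deviations. Part 3 gives the largest amount of effect modification, beyond the CATE, that the data can force.

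### 3.3. Several treatments and vector outcomes

Now let $D\in\{1,\dots,K\}$ and $Y(k)\in\mathbb R^m$, with Assumptions 1 and 2 read accordingly, and put $\mu_k(W)=E\{Y(k)\mid W\}$. In $H_0$ and $H_0^*$, let $\Delta$ be the array of all contrasts $Y(k)-Y(l)$. Their joint law must now be matched across the values of $Z$. Define
$$\rho_2=3,\qquad\rho_3=2,\qquad\rho_K=\Big(\frac{\sqrt K+1}{\sqrt K-1}\Big)^{1/2}\quad(K\ge4).$$

**Theorem 4.**

1. *Suppose Assumptions 1–3 hold with $b\le\rho_Ka$, for any $m$. Then the observed law is generated by*
$$Y(k)=\mu_k(W)+R+c_K\,a(X)\,\varepsilon_k,\qquad k=1,\dots,K.$$
*Here $c_K$ depends only on $K$, and $\varepsilon_1,\dots,\varepsilon_K$ are independent $N(0,I_m)$ vectors, jointly independent of $W$. The random vector $R$ is common to all treatments and may depend on $W$ and the $\varepsilon_k$. Hence the observed law is compatible with $H_0^*$ if and only if $H_0$ holds.*
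2. *For all constants $b>\rho_Ka>0$, there is a randomized trial with centered normal outcomes in some $\mathbb R^m$ that satisfies Assumptions 1–3 and is not compatible with $H_0^*$. One can take $m=1$ if $K\le4$ or if $K$ is a perfect square.*

## 4. Illustrative examples

**Study 1.** Consider discrete outcomes. If they are binary, take $Y(d)=1\{U\le E(Y(d)\mid W)\}$ with $U$ uniform on $(0,1)$ and independent of $W$. Given $W$, the effect $\Delta$ equals the sign of $\tau(W)$ with probability $|\tau(W)|$, and is zero otherwise. So $H_0$ is always the only testable implication of $H_0^*$.

This fails with three outcome values. Let $Y(0)=0$ throughout. Let $Y(1)=0$ when $Z=0$, and let $Y(1)$ be a fair random sign when $Z=1$. Then $H_0$ holds, but the law of $\Delta$ is identified and depends on $Z$.

**Study 2.** Consider continuous outcomes with mean zero and the following Q–Q slopes $h'(x)$.

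| $Z$ | Control | Treated | Apparent action of the treatment |
|---|---|---|---|
| 0 | $1$ | $1$ | none |
| 1 | $1$ | $3$ | triples the standard deviation |
| 2 | $3$ for $x<0$, else $1$ | $1$ for $x<0$, else $3$ | reverses the skewness |
| 3 | $1$ | $3$ on $(-1/2,1/2)$, else $1$ | creates several modes |

The four quantile treatment effect curves are all different. Yet by Theorem 1, the same data arise from a population in which $\Delta\sim N(0,4)$ independently of $Z$. If the slope $3$ in the row $Z=1$ is increased by any amount, the first two rows refute $H_0^*$.

For a four-arm design such as the ACTG175 trial used by Zhou, Guo and Zhu (2020), the threshold is $3$ for a single pair of arms and $\sqrt3$ for all contrasts jointly. The same values apply when several endpoints are analyzed together.

## 5. Conclusion

We have found the exact range of outcome dispersions within which a check of the CATE always exhausts the testable content of the hypothesis that $Z$ does not modify individual effects. Within this range, variation in distributional or quantile effects is not by itself evidence against that hypothesis. The thresholds are sharp for the classes $\mathcal C_m(a,b)$, but they do not characterize compatibility for each individual law. We have not obtained the analogous thresholds for bounded or ordinal outcomes.

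## Appendix

### A.1. Preliminaries for the proofs

We use the following notation and facts.

1. $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_k$ is the $L^k$ norm.
2. A law in $\mathcal C(a,b)$ has variance at least $a^2$. Indeed $\operatorname{Var}h(N)=\frac12E\{h(N)-h(N')\}^2$ for an independent copy $N'$.
3. The function $\psi=\varphi\circ\Phi^{-1}$ is symmetric about $1/2$, vanishes at $0$, and is concave because $\psi'=-\Phi^{-1}$.
4. (Kruglyak, Rabanovich and Samoilenko, 2002.) Let $K\ge5$, and let $j$ be rational with $|2j-K|\le\sqrt{K^2-4K}$. Then some finite-dimensional Hilbert space carries $K$ orthogonal projections with sum $jI$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$, we may take them to be real. This fact is used only in Theorem 4(2), for non-square $K\ge5$.

### A.2. Proofs

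**Proof of Lemma 1.** Condition on $U=u$ and run the scheme of Section 2. The set $\mathcal S_{m_j}(a_j,b_j)$ is compact and convex, so it contains $\sigma_j(t,x)$. Moreover
$$\sigma_j(t,x)=(1-t)^{-1/2}E\{h_j(x+\sqrt{1-t}N)N^\top\}$$
is jointly measurable in $(u,x)$. The scheme is therefore well defined.

Given the past of all the walks, $A_{j,l}^{-1}\zeta_{j,l}$ is standard normal. Hence, for each fixed $j$, the sequence $(B^j_l)_{l\le M}$ has the law of a standard Brownian motion sampled at the times $l/M$. Put
$$\xi_j^M=h_j(B^j_M),\qquad\tilde\xi_j^M=\sum_{l=0}^{M-1}A_{j,l}(B^j_{l+1}-B^j_l)=M^{-1/2}\sum_{l=0}^{M-1}\zeta_{j,l}.$$
Then $\xi_j^M$ has law $F_j(\cdot\mid u)$, while $(\tilde\xi_1^M,\dots,\tilde\xi_J^M)\in L$.

The difference $\xi_j^M-\tilde\xi_j^M$ is a function of the $j$th walk alone, so we may evaluate its law using a Brownian motion $B$. Since $Eh_j(N)=0$, Itô's formula applied to $(t,x)\mapsto Eh_j(x+\sqrt{1-t}N)$ gives
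$$h_j(B_1)=\int_0^1\sigma_j(t,B_t)\,dB_t.$$
The process $\sigma_j(t,B_t)=E\{\nabla h_j(B_1)\mid B_s,\ s\le t\}$ is a martingale. So $v(t)=E\|\sigma_j(t,B_t)\|^2$ is nondecreasing and at most $m_jb_j^2$. The Itô isometry and orthogonality of martingale increments yield
$$E\big(\|\xi_j^M-\tilde\xi_j^M\|^2\mid U=u\big)=\sum_{l=0}^{M-1}\int_{l/M}^{(l+1)/M}\{v(t)-v(l/M)\}\,dt\le\frac{m_jb_j(u)^2}{M}.$$

By Markov's inequality and dominated convergence over $U$, the distance from $(\xi_1^M,\dots,\xi_J^M)$ to $L$ tends to zero in probability. The law of each pair $(U,\xi_j^M)$ does not depend on $M$, so the laws of $(U,\xi_1^M,\dots,\xi_J^M)$ are tight. Any weak limit point has these same pair marginals, and under it $(\xi_1,\dots,\xi_J)\in L$ almost surely. $\square$

**Proof of Lemma 2.** Center the three laws and take $L=\{(y_0,y_1,y_2):y_2=y_1-y_0\}$. If $A_j\in[a_j,b_j]$, then (1) gives $|A_1-A_0|\le A_2\le A_0+A_1$. Hence
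$$\frac{A_0^2+A_1^2-A_2^2}{2A_0A_1}\in[-1,1].$$
Let $(\zeta_0,\zeta_1)$ be centered normal with this correlation and standard deviations $A_0,A_1$. Then $\zeta_1-\zeta_0\sim N(0,A_2^2)$. Apply Lemma 1 and restore the means. $\square$

**Proof of Theorem 1.** With $c=\sqrt{2-2r}\,a$ we have $b\le a+c$ and $0<c\le2a$. Lemma 2 applies with $U=W$ and $F_2=N(\tau(W),c^2)\in\mathcal C(c,c)$, and gives (3). The conditional standard deviations $s_0,s_1$ of the outcomes are at least $a$, so
$$\operatorname{Corr}\{Y(0),Y(1)\mid W\}=\frac{s_0^2+s_1^2-c^2}{2s_0s_1}\ge1-\frac{c^2}{2a^2}=r.$$
If $H_0$ holds, then (3) implies $H_0^*$. Conversely, $H_0^*$ implies $H_0$, and $H_0$ depends only on the observed law. $\square$

**Proof of Theorem 2.** As in Hua et al. (2026), we write a normal law as a mixture of laws with prescribed means. We need two-sided slope bounds for the components, which the following proposition supplies. All propositions are proved at the end.

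**Proposition 1.** *If $|\theta|\le\theta_0<1$, the law $G_\theta$ with density $\varphi(y)(1+\theta\operatorname{sgn}y)$ has mean $\theta E|N|$ and belongs to $\mathcal C\big(\frac{1-\theta_0}{1+\theta_0},\frac1{1-\theta_0}\big)$.*

Put $\theta_0=(3a-b)/(6a)\in[0,1/3]$, so that $c=a+b/3=2a(1-\theta_0)$. Define
$$\theta=\frac{\tau(W,V)-\tau(W)}{c\,E|N|}.$$
Since $c\ge4a/3$ and $E|N|>3/4$, Assumption 4 gives $|\theta|\le\theta_0$. Also $E(\theta\mid W)=0$.

Let $F_2(\cdot\mid W,V)$ be the image of $G_\theta$ under $y\mapsto\tau(W)+cy$. Its mean is $\tau(W,V)$. Its Q–Q slope is at most $c/(1-\theta_0)=2a$ and at least
$$2a\frac{(1-\theta_0)^2}{1+\theta_0}\ge2a(1-3\theta_0)=b-a.$$
Thus Lemma 2 applies with $U=(W,V)$. In the resulting coupling, the density of $\{\Delta-\tau(W)\}/c$ given $W$ is
$$\varphi(y)\{1+E(\theta\mid W)\operatorname{sgn}y\}=\varphi(y).$$
This is (3). $\square$

**Proof of Theorem 3.** In the counterexamples, $X=\emptyset$, $\pi=1/2$, and $Z$ is uniform on $\{0,1\}$.

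(1) Let the treated outcome be $N(0,b^2)$ when $Z=1$, and let the other three laws be $N(0,a^2)$. Every coupling satisfying (2) has
$$\operatorname{Var}(\Delta\mid Z=0)\le(2-2r)a^2<(b-a)^2\le\operatorname{Var}(\Delta\mid Z=1),$$
which contradicts $H_0^*$.

(2) Let $h_-$ be the odd continuous function with slope $\lambda_-$ on $[-t_0,t_0]$ and slope $a$ elsewhere. Define $h_+$ in the same way with slopes $\lambda_+$ and $b$. As $t_0\to\infty$, the variance of $h_\pm(N)$ tends to $\lambda_\pm^2$, uniformly over $\lambda_\pm\in[a,b]$. Fix a large $t_0$. By the intermediate value theorem, there are $\lambda_\pm\in[a,b]$ for which both variances equal $(a+b)^2/4$.

Use $h_+(N)$ for the treated outcome when $Z=1$, and $h_-(N)$ for the other three laws. Under $H_0^*$, the norm $\|\Delta\|_k$ is the same in both strata. Minkowski's inequality in each stratum then gives
$$\|h_+(N)\|_k-\|h_-(N)\|_k\le\|\Delta\|_k\le2\|h_-(N)\|_k.$$
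The functions $h_+(x)-bx$ and $h_-(x)-ax$ are bounded, while $\|N\|_k\to\infty$. Dividing by $\|N\|_k$ and letting $k\to\infty$ gives $b-a\le2a$, a contradiction.

(3) Put $a'=(a+b)/4$ and $\delta=(b-3a)/4$, so that $a'-a=b-3a'=\delta$. Let $h_d$ be the Q–Q plot of $F_d(\cdot\mid W)$. Define $\tilde h_d$ by $\tilde h_d(0)=h_d(0)$ and by clipping $h_d'$ to $[a',3a']$. Then $|h_d(x)-\tilde h_d(x)|\le\delta|x|$.

Theorem 1 with $r=-1$ couples variables $\tilde Y(d)\sim\tilde h_d(N)$ so that their centered difference is $2a'\varepsilon$. Put $N_d=\tilde h_d^{-1}(\tilde Y(d))$, which is standard normal given $W$, and set $Y(d)=h_d(N_d)$. Then $\Delta-\tau(W)-2a'\varepsilon$ is the difference of the conditionally centered variables $(h_d-\tilde h_d)(N_d)$. Each has conditional $L^2$ norm at most $\delta$, which proves the bound.

For optimality, take the trial in part 1. Suppose that $e\perp Z$ and that $\Delta-e$ has $L^2$ norm at most $t$ in both strata. The $L^2$ norm of $\Delta$ is at least $b-a$ when $Z=1$ and at most $2a$ when $Z=0$. Hence $b-a\le\|e\|_2+t\le2a+2t$, so $t\ge(b-3a)/2$. $\square$

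**Proof of Theorem 4.** We use two results on normal outcomes.

**Proposition 2.** *There is $c_K>0$ with the following property. For every $m$ and all $A_1,\dots,A_K\in\mathcal S_m(1,\rho_K)$, there is a centered jointly normal vector $(R,\varepsilon_1,\dots,\varepsilon_K)$ such that the $\varepsilon_k$ are independent $N(0,I_m)$ and $\operatorname{Var}(R+c_K\varepsilon_k)=A_k^2$ for all $k$. Its covariance is continuous in $(A_1,\dots,A_K)$.*

**Proposition 3.** *Let $P_1,\dots,P_K$ be orthogonal projections on $\mathbb R^m$ with $\sum_kP_k=jI$, where $0<j<K$, and let $\kappa>0$. Let $X=\emptyset$ and let $Z=(Z_1,\dots,Z_K)$ be a uniform random permutation of $1,\dots,K$. Suppose $Y(Z_k)\mid Z\sim N(0,I+\kappa P_k)$ for all $k$. If $H_0^*$ holds, then*
$$\kappa\big\{\sqrt{(K-1)j(K-j)}-j\big\}\le K.\tag{A.1}$$

For part 1, apply Lemma 1 with $U=W$ to $K+1$ laws. These are the $K$ centered outcome laws and the law $N(0,c_K^2a^2I_{Km})\in\mathcal C_{Km}(c_Ka,c_Ka)$ of a block $(e_1,\dots,e_K)$. Take
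$$L=\{(y_1,\dots,y_K,e_1,\dots,e_K):\ y_1-e_1=\cdots=y_K-e_K\}.$$
Proposition 2, rescaled by $a(X)$, provides the required normal laws on $L$. In the resulting coupling, let $R$ be the common value of $y_k-e_k$, put $\varepsilon_k=e_k/(c_Ka)$, and restore the means. This is the stated representation. Since $R$ cancels from every contrast, the equivalence follows as in Theorem 1.

For part 2, the case $K=2$ is Theorem 3(1) with $r=-1$. For $K\ge3$, rescale so that $a=1$ and put $\kappa=b^2-1$. The laws in Proposition 3 belong to $\mathcal C_m(1,b)$ and have mean zero, so it suffices to violate (A.1). Any integer $j$ is available with $m=1$, by taking $j$ of the $P_k$ equal to $1$ and the rest equal to $0$.

For $K=3$ and $j=1$, inequality (A.1) reads $\kappa\le3$, that is, $b\le2$. For $K\ge4$, put $j_*=(K-\sqrt K)/2$. At $j=j_*$ the braces in (A.1) equal $K(\sqrt K-1)/2$. So (A.1) reads $\kappa\le2/(\sqrt K-1)$, that is, $b\le\rho_K$.

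If $K$ is a perfect square, $j_*$ is an integer. Otherwise $K\ge5$, so $\sqrt K\le\sqrt{K^2-4K}$, and fact 4 provides projections for every rational $j\in[j_*,K/2]$. When $b>\rho_K$, inequality (A.1) fails for such $j$ sufficiently close to $j_*$. $\square$

**Proof of Proposition 1.** The mean is immediate. Let $h=G_\theta^{-1}\circ\Phi$, which is continuous and piecewise continuously differentiable. At a point where $y=h(x)\ne0$, put $\lambda=1+\theta\operatorname{sgn}y$ and $v=\Phi(-|y|)\le1/2$. Either $\Phi(x)$ or $1-\Phi(x)$ equals $\lambda v$, so
$$h'(x)=\frac{\varphi(x)}{\lambda\varphi(y)}=\frac{\psi(\lambda v)}{\lambda\psi(v)}.$$
If $\lambda\le1$, then $\psi(\lambda v)\le\psi(v)$ by monotonicity on $[0,1/2]$. If $\lambda\ge1$, then $\psi(\lambda v)\le\lambda\psi(v)$ by concavity. Hence $h'\le1/(1-\theta_0)$.

Since $2v\le1$, the point $\lambda v$ lies between $(1-\theta_0)v$ and $1-(1-\theta_0)v$. Symmetry and concavity give
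$$\psi(\lambda v)\ge\psi((1-\theta_0)v)\ge(1-\theta_0)\psi(v).$$
Hence $h'\ge(1-\theta_0)/(1+\theta_0)$. $\square$

**Proof of Proposition 2.** Put $\kappa=\rho_K^2-1$ and write $A_k^2=I+\kappa P_k$ with $0\preceq P_k\preceq I$. Let $S=\sum_kP_k$. We shall choose $c=c_K$ and matrices $C_k$ satisfying
$$C_k+C_k^\top=2P_k,\qquad\sum_kC_k=S.\tag{A.2}$$
Let $\bar\varepsilon$ be the average of the $\varepsilon_k$, and define
$$R_1=\frac{\kappa}{2c}\sum_k\Big(C_k-\frac SK\Big)\varepsilon_k,\qquad\text{so that}\qquad\operatorname{Var}R_1=\frac{\kappa^2}{4c^2}\Big(\sum_kC_kC_k^\top-\frac{S^2}K\Big).$$
By (A.2), $R_1$ is uncorrelated with $\bar\varepsilon$, and
$$\operatorname{Var}\{R_1+c(\varepsilon_k-\bar\varepsilon)\}=\operatorname{Var}R_1+\kappa\Big(P_k-\frac SK\Big)+c^2\frac{K-1}KI=A_k^2-\Sigma,$$
where
$$\Sigma=\Big(1-c^2\frac{K-1}K\Big)I+\frac\kappa KS-\operatorname{Var}R_1$$
does not depend on $k$. If $\Sigma\succeq0$, we may take an independent $R_2\sim N(0,\Sigma)$ and set $R=R_1+R_2-c\bar\varepsilon$. It remains to make choices for which $\Sigma\succeq0$.

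*Case $K\ge4$.* Here $\kappa=2/(\sqrt K-1)$. Take $c^2=\kappa\sqrt K/4$ and $C_k=P_k$. Since $\sum_kP_k^2\preceq S$,
$$\Sigma\succeq\frac{\sqrt K-1}{2\sqrt K}I+\frac\kappa KS-\frac\kappa{\sqrt K}\Big(S-\frac{S^2}K\Big)=\frac{\kappa}{K^{3/2}}\Big(S-\frac{K-\sqrt K}2I\Big)^2\succeq0.$$

*Case $K\in\{2,3\}$.* Here $\kappa=4K/(K-1)^2$. Take $c^2=K/(K-1)$ and $T=\{(K-1)I+S\}/K\succ0$. Since $P_k\preceq I$ and $P_k\preceq S$, we have $P_k\preceq T$. Define
$$Q_k=2\int_0^\infty e^{-tT}P_ke^{-tT}\,dt,\qquad C_k=TQ_k.$$
Then $TQ_k+Q_kT=2P_k$. As $T$ commutes with $S$, we also have $\sum_kQ_k=T^{-1}S$. So (A.2) holds.

From $0\preceq P_k\preceq T$ we get $0\preceq Q_k\preceq I$. Therefore
$$\sum_kC_kC_k^\top=T\Big(\sum_kQ_k^2\Big)T\preceq T\Big(\sum_kQ_k\Big)T=ST=\frac{(K-1)S+S^2}K.$$
It follows that
$$\operatorname{Var}R_1\preceq\frac{\kappa^2(K-1)^2}{4K^2}S=\frac\kappa KS,$$
and hence $\Sigma\succeq0$.

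In both cases, all the matrices used depend continuously on $(A_1,\dots,A_K)$. $\square$

**Proof of Proposition 3.** Put $\beta=[(K-1)/\{j(K-j)\}]^{1/2}$ and
$$\Lambda_k=\frac1KI-\beta\Big(P_k-\frac jKI\Big).$$
Using $P_k^2=P_k$ and $\sum_kP_k=jI$, we find
$$\sum_k\Lambda_k=I,\qquad\sum_k\Lambda_k^2=\frac{1+\beta^2j(K-j)}KI=I,\qquad\sum_{k\ne l}\Lambda_k\Lambda_l=0.\tag{A.3}$$
Consider the quadratic form
$$\mathcal Q(y_1,\dots,y_K)=\sum_ky_k^\top\Lambda_ky_k-\Big\|\sum_k\Lambda_ky_k\Big\|^2.$$
By the first identity in (A.3), it is unchanged when the same vector is added to every $y_k$. So it depends only on the contrasts. By (A.3) again, each of its two terms has average $K^{-1}\sum_k\|y_k\|^2$ over all permutations of the arguments. Thus the permutation average of $\mathcal Q$ is identically zero.

Under $H_0^*$, the permutation $Z$ is uniform given the contrasts. Therefore
$$0=E\,\mathcal Q\{Y(Z_1),\dots,Y(Z_K)\}\le\sum_k\operatorname{tr}\{\Lambda_k(I+\kappa P_k)\}=m\Big[1-\frac\kappa K\{\beta j(K-j)-j\}\Big].$$
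Since $\beta j(K-j)=\sqrt{(K-1)j(K-j)}$, this is (A.1). $\square$
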